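\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\ub}{\mathbf{u}}
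\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}

\title{A Simple Proof of the Sample Complexity of Learning\\ One-hidden-layer Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cao and Gu that approximate gradient descent recovers both layers of a non-overlapping convolutional neural network (CNN) from Gaussian inputs, at a linear rate and up to statistical error. The probabilistic part is a single covering argument for products of scalar functions. The deterministic part solves the second-layer iteration as a forced linear system, so that one bound on the forcing yields every property of that layer needed for the filter to contract. We use only textbook facts about sub-Gaussian variables, nets and Hermite polynomials. The proof also gives a sharper theorem: the hypotheses are weaker, the contraction factor for the second layer is squared, and its statistical error loses a factor $\sqrt{k}$, where $k$ is the number of hidden nodes, for non-centered activations such as ReLU.
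\end{abstract}

\section{Introduction}

A basic test for a theory of neural network training is whether it explains the recovery of a teacher network from its noisy outputs. For a CNN with one filter of size $r$, applied to $k$ disjoint patches and followed by a linear layer, there are $r+k$ unknowns. One therefore hopes for an error of order $\sqrt{(r+k)/n}$ from $n$ samples. \citet{cao2019} introduced an algorithm called approximate gradient descent and proved that it converges linearly for every non-constant, increasing and Lipschitz activation. For centered activations their error bound has the desired order up to a logarithm.

Their proof is long for two reasons. First, uniform concentration of the gradients is derived from four high-probability Lipschitz estimates, which rest on seven auxiliary uniform bounds. Second, the iterates are confined to a region described by five inequalities, each propagated by its own calculation, and three coupled recursions must then be solved.

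In this paper we show that both parts can be replaced by short arguments. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We observe that each gradient is the correlation of the residual with a test function, and that the residual is itself a linear combination of test functions. One inequality for products of test functions therefore controls both gradients. No Lipschitz estimate for the gradients is needed.
\item We write the second-layer error as the explicit solution of a linear system with a forcing term. One bound on the forcing shows that this layer stays bounded and aligned with the teacher, and the same formula gives its convergence rate. The induction carries only this bound and the claimed estimate for the filter.
\item We obtain the theorem of \citet{cao2019} under its original hypotheses (Corollary~\ref{cor:cg}) from a sharper statement with explicit constants (Theorem~\ref{thm:main}).
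\end{itemize}
Table~\ref{tab:compare} sets the two proofs side by side.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\vskip 0.05in
\begin{tabular}{lll}
\toprule
 & \citet{cao2019} & This paper\\
\midrule
Covariance function & Hoeffding's identity, Slepian's inequality & Hermite expansion\\
Concentration & nine covering arguments & one covering argument\\
Lipschitz bounds on gradients & four & none\\
Second layer & two coupled recursive inequalities & one explicit formula\\
Induction hypothesis & five inequalities & two inequalities\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The unit sphere of $\RR^m$ is $S^{m-1}$, and $\one\in\RR^k$ is the all-ones vector. Scalar functions act on vectors entrywise. The symbols $\land$ and $\lor$ stand for minimum and maximum, and $x_+=x\lor 0$.

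\section{Related Work}

For ReLU networks with disjoint Gaussian patches, \citet{brutzkus2017} analyzed gradient descent with a fixed second layer, and \citet{du2018gd} analyzed the training of both layers on the population loss. Initialization conditions of the form \eqref{eq:init} go back to the latter paper. Updates that omit the derivative of the activation were used for CNNs by \citet{goel2018} and \citet{dugoel2018}. Statistical lower bounds for linear activations were proved by \citet{du2018many}.

The closest work is that of \citet{cao2019}. The algorithm, the quantity $\rho$, the expected gradients in Claim~\ref{claim:mean} and the noiseless contraction estimate inside Lemma~\ref{lem:first} are theirs, and we reprove what we use. \citet{li2021} carried their method over to graph neural networks, retaining the Lipschitz estimates, an invariant region and a recursion for the squared second-layer error. We know of no earlier simplification of the proof.

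Our tools are standard. The device of taking a very fine net and paying for the rounding by Markov's inequality appears, for example, in \citet{mei2018}. Product empirical processes were studied in much greater generality by \citet{mendelson2016}, whose results we do not need. The Hermite series for the covariance function is the dual activation formula of \citet{daniely2016}, and \eqref{eq:solution} is the discrete variation of constants formula.

\section{The One-hidden-layer Convolutional Neural Network}

Each input is a standard Gaussian vector, of which the network reads $k$ disjoint patches of length $r$. Stacking the patches of the $i$-th input as rows gives a matrix $\Xb_i\in\RR^{k\times r}$ with independent $N(0,1)$ entries. We observe $n$ independent samples
\[
y_i=\vb^{*\top}\sigma(\Xb_i\wb^*)+\epsilon_i,\qquad i=1,\dots,n,
\]
where $\wb^*\in S^{r-1}$ and $\vb^*\in\RR^k$. The noises are centered, independent of the inputs, and satisfy $\|\epsilon_i\|_{\psi_2}\le\nu$. The following assumption, which is that of \citet{cao2019}, is in force throughout.

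\begin{assumption}
The activation $\sigma$ is $1$-Lipschitz, non-decreasing and not constant.
\end{assumption}

\section{Approximate Gradient Descent}\label{sec:alg}

\subsection{Algorithm Description}

Let $\xi=\EE[\sigma(z)z]$ for $z\sim N(0,1)$. In our notation the update directions of \citet{cao2019} are
\[
\gb_w(\wb,\vb)=\frac1{n\xi}\sum_{i=1}^n\big[\vb^\top\sigma(\Xb_i\wb)-y_i\big]\Xb_i^\top\vb,\qquad
\gb_v(\wb,\vb)=\frac1n\sum_{i=1}^n\big[\vb^\top\sigma(\Xb_i\wb)-y_i\big]\sigma(\Xb_i\wb).
\]
Algorithm~\ref{alg:agd} uses the same $n$ samples in every iteration.

\begin{algorithm}[ht]
\caption{Approximate gradient descent \citep{cao2019}}\label{alg:agd}
\begin{algorithmic}
\REQUIRE Samples, step size $\alpha>0$, starting point $(\wb^0,\vb^0)\in S^{r-1}\times\RR^k$.
\FOR{$t=0,1,2,\dots$}
\STATE $\ub^{t+1}=\wb^t-\alpha\gb_w(\wb^t,\vb^t)$,\quad $\wb^{t+1}=\ub^{t+1}/\|\ub^{t+1}\|$,\quad $\vb^{t+1}=\vb^t-\alpha\gb_v(\wb^t,\vb^t)$
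\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis of Algorithm~\ref{alg:agd}}

For jointly Gaussian standard variables $z,z'$ with correlation $\tau$, put
\[
\kappa=\EE[\sigma(z)],\qquad \Delta=\mathrm{Var}[\sigma(z)],\qquad \psi(\tau)=\mathrm{Cov}[\sigma(z),\sigma(z')].
\]
The next lemma collects what we need about these quantities.

\begin{lemma}\label{lem:psi}
We have $\xi>0$, $\xi^2\le\Delta\le1$ and $|\sigma(0)-\kappa|\le1$. On $[0,1]$ the function $\psi$ is increasing, $\psi(\tau)\ge\xi^2\tau$, and $0\le\Delta-\psi(\tau)\le1-\tau$.
\end{lemma}

Denote the errors of the two layers by $d_t=\|\wb^t-\wb^*\|$ and $\eb^t=\vb^t-\vb^*$. For $\delta\in(0,1)$, define
\begin{gather*}
\rho=\frac{\psi(\wb^{*\top}\wb^0/2)\|\vb^*\|^2}{2+\Delta}\land\vb^{*\top}\vb^0,\qquad
\omega=\sqrt{\frac{(r+k)\log(120nk/\delta)}{n}},\\
V=\|\vb^*\|+\big(\|\eb^0\|\lor\|\vb^*\|\big),\qquad K=2V+|\kappa\one^\top\eb^0|+\nu,\\
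\beta=1-\alpha\Delta,\qquad \gamma_1=(1+\alpha\rho)^{-1/2},\qquad \gamma_3=1-\alpha(\Delta+\kappa^2k).
\end{gather*}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0\ge1$ with the following property. Assume that
\begin{equation}\label{eq:init}
\wb^{*\top}\wb^0>0,\qquad \vb^{*\top}\vb^0>0,\qquad \kappa^2(\one^\top\vb^*)(\one^\top\eb^0)\le\rho.
\end{equation}
Put $\eta=C_0K\omega$, $d_*=6V\eta/(\xi\rho)$ and $\mu=\beta\lor\gamma_1^2$. Assume also that
\begin{gather}
\alpha(\Delta+\kappa^2k)\le1,\qquad \alpha V^2\le1,\label{eq:step}\\
\omega\le1,\qquad d_*\le1,\qquad (1+|\kappa|\sqrt k)\|\vb^*\|\eta\le\rho.\label{eq:sample}
\end{gather}
Then with probability at least $1-\delta$, simultaneously for all $t\ge0$,
\begin{align}
\|\wb^t-\wb^*\|&\le\gamma_1^t\|\wb^0-\wb^*\|+d_*,\label{eq:w}\\
\|\vb^t-\vb^*\|&\le\big(\|\eb^0\|+4\alpha\|\vb^*\|t\big)\mu^t+\Delta^{-1}\big(\|\vb^*\|d_*^2+2\eta\big).\label{eq:v}
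\end{align}
\end{theorem}

Note that $0<\rho\le\|\vb^*\|^2$ by \eqref{eq:init} and Lemma~\ref{lem:psi}. To state the original theorem we need its constants, which play no role in the proof of Theorem~\ref{thm:main}. They are $L=1+|\sigma(0)|$, $\Gamma=1+|\sigma(0)-\kappa|$, $\gamma_2=(1-\alpha\Delta+4\alpha^2\Delta^2)^{1/2}$,
\begin{align*}
M&=\frac{|\kappa|(2L|\one^\top\vb^*|+\sqrt k)}{\Delta+\kappa^2k}\lor|\kappa\one^\top\eb^0|,\\
D&=\|\eb^0\|\lor\sqrt{\frac{4(1+4\alpha\Delta)L^2\|\vb^*\|^2+4\alpha\Delta(\kappa^2M^2k+1)+2}{\Delta^2(1-4\alpha\Delta)}},
\end{align*}
and $D_0=D+\|\vb^*\|$. We abbreviate $H=D_0\Gamma+M+\nu$.

\begin{corollary}[Theorem 4.3 of \citealp{cao2019}]\label{cor:cg}
There are absolute constants $c_1,c_2,C,C'$ with the following property. Assume \eqref{eq:init},
\begin{equation}\label{eq:cgstep}
\alpha\le\frac1{2(\Delta+\kappa^2k)}\land\frac1{8\Delta}\land\frac{\Delta^2}{(24L^2+2\Delta^2)\|\vb^*\|^2+2M^2k+10}\land\frac1{2(\|\eb^0\|^2+\|\vb^*\|^2)},
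\end{equation}
and
\begin{align}
c_1\sqrt{\frac{(r+k)\log(c_2nk/\delta)}n}\le{}&1\land\frac{\rho\sqrt k}{|\one^\top\vb^*|}\land\frac{\Gamma\sqrt{k(r+k)}}{1+L+\xi}\land\frac{(\Gamma+|\kappa|\sqrt k)\Gamma\sqrt{r+k}}{L^2+|\kappa|+\Delta+L}\nonumber\\
&\land\frac{\xi}{D_0H}\Big(1\land\frac{\rho\,\wb^{*\top}\wb^0}{1+\alpha\rho}\Big)\nonumber\\
&\land\frac1{(\Gamma+\kappa\sqrt k)H}\Big(1\land\frac\rho{\|\vb^*\|}\Big).\label{eq:cgsample}
\end{align}
Put $\eta_w=C\xi^{-1}D_0H\omega$ and $\eta_v=C'(\Gamma+\kappa\sqrt k)H\omega$. Then with probability at least $1-\delta$, for all $t\ge0$,
\begin{align}
\|\wb^t-\wb^*\|&\le\gamma_1^t\|\wb^0-\wb^*\|+8\rho^{-1}\gamma_1^{-2}\eta_w,\label{eq:cgw}\\
\|\vb^t-\vb^*\|&\le R_1(t\lor1)^{3/2}(\gamma_1\lor\gamma_2\lor\gamma_3)^t+(R_2+R_3|\kappa|\sqrt k)(\eta_w+\eta_v),\label{eq:cgv}
\end{align}
where $R_1,R_2,R_3$ depend only on $\sigma$, $(\wb^*,\vb^*)$ and $(\wb^0,\vb^0)$. In fact one may take
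\[
R_1=\|\eb^0\|+\|\vb^*\|/\Delta,\qquad R_2=12\|\vb^*\|/(\Delta\rho),\qquad R_3=0.
\]
\end{corollary}

The corollary follows by comparing constants, which we do in Appendix~\ref{app:alg}.

\begin{remark}
The original statement has $t^{3/2}$ where \eqref{eq:cgv} has $(t\lor1)^{3/2}$. The two differ only at $t=0$, where the correction is necessary: without it, the fixed number $\|\vb^0-\vb^*\|$ would be bounded by a quantity tending to zero as $n\to\infty$. We have kept the factor $\Gamma+\kappa\sqrt k$ as printed. The corollary also holds if it is read as $\Gamma+|\kappa|\sqrt k$.
\end{remark}

\begin{remark}
Since $\mu\le(\gamma_1\lor\gamma_2)^2$, the contraction factor in \eqref{eq:v} is at most the square of that in \eqref{eq:cgv}. Moreover, with $\sigma$, $K$ and $\rho$ held fixed, the statistical errors in \eqref{eq:w} and \eqref{eq:v} are $O(\omega)$ whatever the value of $\kappa$, whereas $\eta_v$ carries a factor $\sqrt k$ when $\kappa>0$. That factor remains in the sample size condition \eqref{eq:sample}. As with the original constants, $K$ and $1/\rho$ may grow with the dimensions under random initialization.
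\end{remark}

\section{Proof of the Main Theory}\label{sec:proof}

We prove Theorem~\ref{thm:main} in three steps: (i) bound the deviation of the gradients from their means, (ii) analyze each layer on the assumption that the other behaves well, and (iii) combine the two analyses by induction. The claim and the three lemmas below are proved in Appendix~\ref{app:proof}.

We begin with the means. Let $\Ab=\Delta\Ib+\kappa^2\one\one^\top$.

\begin{claim}\label{claim:mean}
For fixed $\wb\in S^{r-1}$ and $\vb\in\RR^k$, the expectations of $\gb_w(\wb,\vb)$ and $\gb_v(\wb,\vb)$ are
\[
\overline\gb_w(\wb,\vb)=\|\vb\|^2\wb-(\vb^{*\top}\vb)\wb^*,\qquad
\overline\gb_v(\wb,\vb)=\Ab(\vb-\vb^*)+\big[\Delta-\psi(\wb^{*\top}\wb)\big]\vb^*.
\]
\end{claim}

Let $\overline\sigma=\sigma-\kappa$, and let $\cF$ consist of the following functions of a sample $(\Xb,\epsilon)$:
\[
1,\qquad \epsilon/\nu,\qquad \bb^\top\Xb\ab,\qquad \bb^\top\overline\sigma(\Xb\ab)\qquad(\ab\in S^{r-1},\ \bb\in S^{k-1}),
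\]
where $\epsilon/\nu$ means $0$ if $\nu=0$. Write $\DD[f]=n^{-1}\sum_{i=1}^n\big[f(\Xb_i,\epsilon_i)-\EE f(\Xb_i,\epsilon_i)\big]$.

\begin{lemma}\label{lem:conc}
There is an absolute constant $C_0\ge1$ such that, if $\omega\le1$, then with probability at least $1-\delta$ we have $|\DD[ff']|\le C_0\omega$ for all $f,f'\in\cF$.
\end{lemma}

We work on this event from now on, so the rest of the argument is deterministic. For $\wb\in S^{r-1}$ the residual
\[
R=\vb^\top\sigma(\Xb\wb)-y=\vb^\top\overline\sigma(\Xb\wb)-\vb^{*\top}\overline\sigma(\Xb\wb^*)+\kappa\one^\top(\vb-\vb^*)-\epsilon
\]
is a linear combination of four members of $\cF$. The absolute values of the coefficients sum to
\[
N(\vb)=\|\vb\|+\|\vb^*\|+|\kappa\one^\top(\vb-\vb^*)|+\nu.
\]
Hence $N(\vb)\le K$ implies $|\DD[Rf]|\le\eta$ for every $f\in\cF$. Now
\[
\gb_w-\overline\gb_w=\xi^{-1}\DD[R\,\Xb^\top\vb],\qquad
\gb_v-\overline\gb_v=\DD[R\,\overline\sigma(\Xb\wb)]+\kappa\,\DD[R]\,\one .
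\]
Testing against unit vectors shows that, at every $(\wb,\vb)$ with $N(\vb)\le K$,
\begin{equation}\label{eq:dev}
\|\gb_w-\overline\gb_w\|\le\xi^{-1}\|\vb\|\eta,\qquad
\gb_v-\overline\gb_v=\bzeta+\kappa\chi\one\quad\text{with}\quad\|\bzeta\|\le\eta,\ |\chi|\le\eta.
\end{equation}

We turn to the two layers. The filter contracts as long as $\vb$ is bounded and aligned with $\vb^*$.

\begin{lemma}\label{lem:first}
Let $\wb\in S^{r-1}$ and $\vb\in\RR^k$ satisfy $\wb^{*\top}\wb\ge0$, $\alpha\|\vb\|^2\le1$ and $\vb^{*\top}\vb\ge\rho>0$. Suppose that $d_*\le1$ and $\|\gb-\overline\gb_w(\wb,\vb)\|\le\rho d_*/6$. Then $\ub=\wb-\alpha\gb$ is nonzero, and $\wb'=\ub/\|\ub\|$ satisfies
\[
\big(\|\wb'-\wb^*\|-d_*\big)_+\le\gamma_1\big(\|\wb-\wb^*\|-d_*\big)_+ .
\]
\end{lemma}

For the second layer, the useful fact is that $\Ab$ does not depend on $\wb$. Put $\Bb=\Ib-\alpha\Ab$, and define the forcing $\fb^t=\gb_v(\wb^t,\vb^t)-\Ab\eb^t$. Then $\eb^{t+1}=\Bb\eb^t-\alpha\fb^t$, so
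\begin{equation}\label{eq:solution}
\eb^t=\Bb^t\eb^0-\alpha\sum_{s=0}^{t-1}\Bb^{t-1-s}\fb^s.
\end{equation}
The symmetric matrix $\Bb$ acts as $\gamma_3$ on $\one$ and as $\beta$ on $\one^\perp$, and $0\le\gamma_3\le\beta<1$ by \eqref{eq:step}. Since $\Delta|\kappa|\sqrt k\le\Delta^2+\kappa^2k\le\Delta+\kappa^2k$, we have
\begin{equation}\label{eq:sums}
\alpha\sum_{j\ge0}\beta^j=\frac1\Delta,\qquad
\alpha|\kappa|\sqrt k\sum_{j\ge0}\gamma_3^j=\frac{|\kappa|\sqrt k}{\Delta+\kappa^2k}\le\frac1\Delta.
\end{equation}
One bound on the forcing supplies everything that \eqref{eq:dev} and Lemma~\ref{lem:first} require of $\vb^t$.

\begin{lemma}\label{lem:second}
Assume \eqref{eq:init} and \eqref{eq:step}, and let $F=\Delta\|\vb^*\|-(1+\Delta)\rho/\|\vb^*\|$. If $\|\fb^s\|\le F$ for all $s<t$, then
\[
\|\vb^t\|\le V,\qquad N(\vb^t)\le K,\qquad \vb^{*\top}\vb^t\ge\rho.
\]
\end{lemma}

It remains to put the two layers together.

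\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction on $t$ that the iterates are well defined and that
\begin{equation}\label{eq:ind}
(d_t-d_*)_+\le\gamma_1^t(d_0-d_*)_+,\qquad \|\fb^s\|\le F\quad\text{for all }s<t.
\end{equation}
This is trivial for $t=0$. Suppose that it holds for $t$. Then $d_t\le d_0\lor d_*\le d_0\lor1$, so
\[
\wb^{*\top}\wb^t=1-d_t^2/2\ge(\wb^{*\top}\wb^0)\land\tfrac12\ge\wb^{*\top}\wb^0/2.
\]
The conclusions of Lemma~\ref{lem:second} hold as well. Therefore \eqref{eq:dev} applies at $(\wb^t,\vb^t)$ and gives $\|\gb_w-\overline\gb_w\|\le\xi^{-1}V\eta=\rho d_*/6$. Lemma~\ref{lem:first} now shows that $\wb^{t+1}$ is well defined and satisfies the first half of \eqref{eq:ind}. For the second half, Claim~\ref{claim:mean} and \eqref{eq:dev} give
\begin{equation}\label{eq:forcing}
\fb^t=\big[\Delta-\psi(\wb^{*\top}\wb^t)\big]\vb^*+\bzeta^t+\kappa\chi_t\one,\qquad \|\bzeta^t\|\le\eta,\quad|\chi_t|\le\eta.
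\end{equation}
By Lemma~\ref{lem:psi} and the definition of $\rho$, we have $\Delta\ge\psi(\wb^{*\top}\wb^t)\ge(2+\Delta)\rho/\|\vb^*\|^2$. Together with \eqref{eq:sample}, this yields
\[
\|\fb^t\|\le\Delta\|\vb^*\|-\frac{(2+\Delta)\rho}{\|\vb^*\|}+(1+|\kappa|\sqrt k)\eta\le F.
\]
The induction is complete, and \eqref{eq:ind} implies \eqref{eq:w}.

To prove \eqref{eq:v}, note that Lemma~\ref{lem:psi}, \eqref{eq:w} and $d_0^2\le2$ give $\Delta-\psi(\wb^{*\top}\wb^s)\le d_s^2/2\le2\mu^s+d_*^2$. Hence, by \eqref{eq:forcing},
\[
\|\Bb^j\fb^s\|\le2\|\vb^*\|\mu^{j+s}+\beta^j\big(\|\vb^*\|d_*^2+\eta\big)+\gamma_3^j|\kappa|\sqrt k\,\eta.
\]
Substituting this into \eqref{eq:solution} and using \eqref{eq:sums}, we obtain
\[
\|\eb^t\|\le\mu^t\|\eb^0\|+2\alpha\|\vb^*\|t\mu^{t-1}+\Delta^{-1}\big(\|\vb^*\|d_*^2+2\eta\big).
\]
Finally $\alpha\rho\le\alpha V^2\le1$, so $\mu\ge\gamma_1^2\ge1/2$, and \eqref{eq:v} follows.
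\end{proof}

\section{Conclusions and Future Work}

The guarantee of \citet{cao2019} follows from one uniform bound on products, a contraction estimate on the sphere and the solution formula for a linear system. Monotonicity of $\sigma$ enters only through $\xi>0$, so Theorem~\ref{thm:main} holds for every $1$-Lipschitz activation with this property. Two questions remain outside our argument. One is whether the factor $1+|\kappa|\sqrt k$ can also be removed from the sample size condition. The other concerns overlapping patches, for which the analogue of $\Ab$ depends on the filter.

\appendix

\section{Proofs of Results in Section~\ref{sec:alg}}\label{app:alg}

\subsection{Proof of Lemma~\ref{lem:psi}}

\begin{proof}
We have $\xi=\EE[(\sigma(z)-\sigma(0))z]>0$, because the integrand is continuous, nonnegative and not identically zero. Also $|\sigma(0)-\kappa|\le\EE|z|\le1$.

The normalized Hermite polynomials $h_0=1$, $h_1(z)=z,\dots$ form an orthonormal basis of $L^2(N(0,1))$. For standard Gaussians with correlation $\tau$, the expectation $\EE[h_m(z)h_{m'}(z')]$ equals $\tau^m$ if $m=m'$ and $0$ otherwise \citep[Section 11.2]{odonnell2014}. Writing $\sigma=\sum_ma_mh_m$, we get
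\[
\psi(\tau)=\sum_{m\ge1}a_m^2\tau^m,\qquad a_1=\xi.
\]
So $\psi$ is increasing on $[0,1]$, where $\xi^2\tau\le\psi(\tau)\le\psi(1)=\Delta$. Finally,
\[
\Delta-\psi(\tau)=\tfrac12\EE\big[(\sigma(z)-\sigma(z'))^2\big]\le\tfrac12\EE\big[(z-z')^2\big]=1-\tau,
\]
and $\tau=0$ gives $\Delta\le1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cg}}

\begin{proof}
Take $C=C'=2C_0$, and any $c_1\ge12C_0$ and $c_2\ge120$. Since $\Delta\le1\le L$, we have $D\ge\|\eb^0\|\lor\|\vb^*\|$. Thus $V\le D_0$, $K\le2H$ and $d_*\le6\eta_w/\rho$.

We check the hypotheses of Theorem~\ref{thm:main}. Condition \eqref{eq:step} follows from the first, third and fourth terms of \eqref{eq:cgstep}, because $V^2\le4\|\vb^*\|^2\lor2(\|\eb^0\|^2+\|\vb^*\|^2)$. The three lines of \eqref{eq:cgsample} give, in order,
\[
\omega\le1,\qquad \eta_w\le\rho/6,\qquad 0\le(\Gamma+\kappa\sqrt k)\|\vb^*\|\eta\le\rho.
\]
In particular $d_*\le1$ and $\eta_v\ge0$. This proves \eqref{eq:sample} if $\kappa\ge0$, or if $\Gamma+\kappa\sqrt k$ is read as $\Gamma+|\kappa|\sqrt k$. Otherwise the last inequality forces $|\kappa|\sqrt k\le\Gamma\le2$, and \eqref{eq:sample} follows from $3\|\vb^*\|\eta\le6V\eta/\xi=\rho d_*\le\rho$.

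Now \eqref{eq:w} implies \eqref{eq:cgw}. In \eqref{eq:v}, the first term is at most $R_1(t\lor1)(\gamma_1\lor\gamma_2)^t$, since $4\alpha\le1/\Delta$ and $\mu\le\sqrt\mu\le\gamma_1\lor\gamma_2$. Moreover $2\eta=\xi\rho d_*/(3V)\le\|\vb^*\|d_*$, so the second term is at most $2\|\vb^*\|d_*/\Delta\le R_2\eta_w$. This proves \eqref{eq:cgv}.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:proof}}\label{app:proof}

\subsection{Proof of Claim~\ref{claim:mean}}

\begin{proof}
For $\zb\sim N(\mathbf 0,\Ib_r)$ and a unit vector $\wb$, the component of $\zb$ orthogonal to $\wb$ is centered and independent of $\wb^\top\zb$. Hence $\EE[\sigma(\wb^\top\zb)\zb]=\xi\wb$. Since the rows of $\Xb$ are independent, for unit vectors $\wb,\wb'$ we have
\[
\EE\big[\vb'^\top\sigma(\Xb\wb')\,\Xb^\top\vb\big]=\xi(\vb'^\top\vb)\wb',\qquad
\EE\big[\sigma(\Xb\wb)\sigma(\Xb\wb')^\top\big]\vb'=\big[\psi(\wb^\top\wb')\Ib+\kappa^2\one\one^\top\big]\vb'.
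\]
Subtract the case $(\wb',\vb')=(\wb^*,\vb^*)$ from the case $(\wb',\vb')=(\wb,\vb)$. The noise contributes nothing to the means.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conc}}

We use three textbook facts from \citet{vershynin2018}. Below, $c$ denotes an absolute constant that may change from one occurrence to the next.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For $\tau\in(0,1]$, the sphere $S^{m-1}$ contains a $\tau$-net of at most $(3/\tau)^m$ points (Corollary 4.2.13).
\item Independent centered variables satisfy $\|\sum_jZ_j\|_{\psi_2}^2\le c\sum_j\|Z_j\|_{\psi_2}^2$ (Proposition 2.6.1).
\item If $(Z_i,Z_i')$, $i\le n$, are independent pairs with $\|Z_i\|_{\psi_2},\|Z_i'\|_{\psi_2}\le1$, then for every $u>0$, with probability at least $1-2e^{-u}$,
\[
\Big|\frac1n\sum_{i=1}^n\big(Z_iZ_i'-\EE[Z_iZ_i']\big)\Big|\le c\Big(\sqrt{\frac un}+\frac un\Big).
\]
This is Bernstein's inequality for the sub-exponential variables $Z_iZ_i'$ (Lemma 2.7.7 and Corollary 2.8.3).
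\end{enumerate}

\begin{proof}
Apart from $1$ and $\epsilon/\nu$, the members of $\cF$ have the form $\bb^\top h(\Xb\ab)$, where $h$ is the identity or $\overline\sigma$. In both cases $h$ is $1$-Lipschitz, $\EE[h(z)]=0$ and $|h(z)|\le|z|+1$. The entries of $\Xb\ab$ are independent standard Gaussians, so by (b) every member of $\cF$ has sub-Gaussian norm at most $c$.

Let $\tau=\delta/(nk)$ and $\ell=n\omega^2=(r+k)\log(120/\tau)$. For $f\in\cF$, obtain $\hat f$ by rounding $\ab$ and $\bb$ to the $\tau$-nets in (a), with $\hat f=f$ for the two remaining functions. There are at most $2+2(3/\tau)^{r+k}\le e^\ell$ rounded functions. Apply (c) with $u=3\ell$ to each pair of them. As $\omega\le1$, we get
\[
|\DD[\hat f\hat f']|\le c\,\omega\qquad\text{for all }f,f'\in\cF,
\]
except with probability $2e^{-\ell}\le\delta/2$.

To bound the rounding error, let $G=\|\Xb\|_F+\sqrt k+|\epsilon/\nu|$. Then $|f|\le G$ on $\cF$, and
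\[
|f-\hat f|\le\|\bb-\hat\bb\|\,\|h(\Xb\ab)\|+\|\Xb(\ab-\hat\ab)\|\le2\tau G.
\]
Thus $|ff'-\hat f\hat f'|\le4\tau G^2$. The value $G_i$ of $G$ at the $i$-th sample satisfies $\EE[G_i^2]\le ckr$. By Markov's inequality, except with probability $\delta/2$,
\[
\sup_{f,f'\in\cF}\big|\DD[ff'-\hat f\hat f']\big|\le\frac{4\tau}n\sum_{i=1}^n\big(G_i^2+\EE[G_i^2]\big)\le\frac{c\,\tau kr}{\delta}=\frac{cr}n\le c\,\omega.
\]
Adding the two bounds proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:first}}

\begin{proof}
By Claim~\ref{claim:mean}, $\wb-\alpha\overline\gb_w=a\wb+b\wb^*$, where $a=1-\alpha\|\vb\|^2\in[0,1]$ and $b=\alpha\vb^{*\top}\vb\ge\alpha\rho$. Rescale by $a+b$ and put
\[
\theta=\frac b{a+b},\qquad \pb=(1-\theta)\wb+\theta\wb^*,\qquad \qb=\frac{\ub}{a+b}.
\]
Then $1-\theta\le1/(1+b)\le\gamma_1^2$ and $\|\qb-\pb\|\le\theta d_*/6$. Since $\wb^{*\top}\wb\ge0$, we have $\wb^{*\top}\pb\ge0$ and $1/\sqrt2\le\|\pb\|\le1$. In particular $\qb\ne\mathbf 0$, and
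\begin{align*}
\Big\|\frac{\pb}{\|\pb\|}-\wb^*\Big\|^2&\le2-2\wb^{*\top}\pb=(1-\theta)\|\wb-\wb^*\|^2,\\
\Big\|\frac{\qb}{\|\qb\|}-\frac{\pb}{\|\pb\|}\Big\|&\le\frac{2\|\qb-\pb\|}{\|\pb\|}\le\frac{\theta d_*}2\le\big(1-\sqrt{1-\theta}\big)d_*.
\end{align*}
As $\wb'=\qb/\|\qb\|$, the triangle inequality gives $\|\wb'-\wb^*\|-d_*\le\sqrt{1-\theta}\,(\|\wb-\wb^*\|-d_*)$. Taking positive parts finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:second}}

\begin{proof}
Let $S=\alpha\sum_{j<t}\beta^j$, so that $\beta^t+S\Delta=1$. By \eqref{eq:solution},
\begin{equation}\label{eq:tube}
\|\eb^t-\Bb^t\eb^0\|\le SF.
\end{equation}
Since $F\le\Delta\|\vb^*\|$, this gives $\|\eb^t\|\le\beta^t\|\eb^0\|+(1-\beta^t)\|\vb^*\|$, and hence $\|\vb^t\|\le V$.

Next, multiply \eqref{eq:solution} by $\kappa\one^\top$. From $\one^\top\Bb=\gamma_3\one^\top$ and \eqref{eq:sums} we get $|\kappa\one^\top\eb^t|\le|\kappa\one^\top\eb^0|+\|\vb^*\|$. As $2\|\vb^*\|\le V$, it follows that $N(\vb^t)\le K$.

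Finally, $\beta\Ib-\Bb=\alpha\kappa^2\one\one^\top$, so
\[
\beta^t\Ib-\Bb^t=\sum_{j<t}\beta^j\Bb^{t-1-j}(\beta\Ib-\Bb)=S'\kappa^2\one\one^\top,\qquad
S'=\alpha\sum_{j<t}\beta^j\gamma_3^{t-1-j}\in[0,S].
\]
By \eqref{eq:init} and $\vb^{*\top}\vb^0\ge\rho$, we deduce that $\vb^{*\top}\Bb^t\eb^0\ge-\beta^t(\|\vb^*\|^2-\rho)-S\rho$. The definition of $F$ says that $\rho+F\|\vb^*\|=\Delta(\|\vb^*\|^2-\rho)$. Therefore \eqref{eq:tube} gives
\[
\vb^{*\top}\eb^t\ge\vb^{*\top}\Bb^t\eb^0-SF\|\vb^*\|\ge-(\beta^t+S\Delta)\big(\|\vb^*\|^2-\rho\big)=\rho-\|\vb^*\|^2,
\]
which is $\vb^{*\top}\vb^t\ge\rho$.
\end{proof}

\end{document}
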